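# Limits of Energy Sharing with Fluctuating and Correlated Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable generators fluctuate, and nearby generators fluctuate together. Cheng, Tsetis, and Maghsudi model energy sharing among them as bandit convex optimization and report dynamic regret $\tilde{\mathcal O}((1+P)^{1/4}T^{3/4})$ against allocations of path-length $P$. Their algorithm reads the current generation, but their benchmark pays for every reaction to it. We measure a node's regret against *dispatch rules* of path-length $P$, which map its current generation to an allocation. Suppose that the node observes only the average shortage of its neighborhood, that the law of its generation drifts by at most $P$, and that its generation is within total variation $\rho$ of being independent of its neighbors' state. For bounded degree, known $P$ and $\rho$, and arbitrary behavior of the neighbors, the minimax regret is
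$$\tilde\Theta\big(T^{3/5}+(P+\rho)^{1/3}T^{2/3}+\rho^{1/2}P^{1/4}T^{3/4}\big).$$
For this benchmark, any fixed correlation, however weak, therefore makes the exponents $1/4$ and $3/4$ optimal. The lower bound holds on a five-node network with constant public demands. The matching algorithm is not computationally efficient. If the node observes each neighbor's satisfaction separately and the demands are constant but private, the minimax regret falls to $\tilde\Theta(\sqrt{T(1+P)})$ for arbitrary generation.

## I. Introduction

A node that owns a distributed energy resource (DER) can use its output or pass it to neighbors in need. It must decide without knowing their demands or their other supplies. The right decision also depends on how much the node has generated: scarce energy should go to the most valuable use, and additional energy to the next.

Reference [1] studies this problem with two algorithms, DRS and MA-NSDRS. Both learn from the average shortage in the neighborhood, and both scale a tentative allocation down when it exceeds the current generation. Their benchmark is a sequence of allocation vectors of small path-length. When generation fluctuates in every round, all feasible sequences of this kind can waste a constant fraction of the energy (Proposition 1).

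We allow the benchmark to read the generation as well, and determine how far the rates of [1] can then be improved. The answer depends on the correlation between nearby generators, which [1] leaves for future work, and on whether the neighbors' reports are averaged.

### A. Related Work

Reference [2] introduces path-length regret, and [3] shows that its optimal order with gradient feedback is $\sqrt{T(1+P)}$. With one function value per round, [5] builds on [4] to obtain $P^{1/4}T^{3/4}$ for known $P\ge1$. Reference [6] improves this to $\tilde{\mathcal O}(P^{1/3}T^{2/3})$. These works compare with vectors in a fixed domain.

References [7], [8] compete with a fixed Lipschitz function of a context. Reference [9] proves the rate $T^{2/3}$ for a fixed convex loss that is Lipschitz in one context variable. Reference [10] obtains the exponents $1/4$ and $3/4$ for finitely many arms, one context variable, and drifting rewards. Reference [11] shows that contexts can be cheap when observations transfer between them. Here, the context is the budget, and $\rho$ controls how well observations transfer. References [12], [13] study allocation with censored feedback in stationary parametric models.

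We use several known tools: learning with expert advice [14], the one-dimensional kernel of [15], the $\epsilon^{-1/2}$ entropy of convex curves [16], dyadic range sums [17], chaining [8], implicit exploration [18], bonuses for combining learners [19], the exchange property of separable convex functions [20], and Assouad's method [21].

### B. Contributions

- We prove the lower bound in the abstract for every feasible algorithm with averaged feedback (Theorem 1).
- We match it up to logarithms, with no constraint violation (Theorem 2). Under independence, the drift of an entire rule costs no more than the drift of one vector costs in [6].
- With itemized feedback and constant private demands, we obtain the optimal rate $\tilde{\mathcal O}(\sqrt{T(1+P)})$ (Theorem 3). This improves on [1] and [6] for the benchmark of [1] as well.

**Table I.** Regret for known $1\le P\le T$. The last three rows are tight up to logarithms.

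| Reference | Comparator | Feedback | Setting | Regret |
|---|---|---|---|---|
| [1] | Vectors | Averaged | Independent generation | $P^{1/4}T^{3/4}$ |
| [6] | Vectors | One value | Fixed domain | $P^{1/3}T^{2/3}$ |
| Theorems 1, 2 | Rules | Averaged | Assumption 1, fixed $\rho>0$ | $P^{1/4}T^{3/4}$ |
| Theorems 1, 2 | Rules | Averaged | Assumption 1, $\rho=0$ | $P^{1/3}T^{2/3}$ |
| Theorems 1, 3 | Rules | Itemized | Constant private demands | $P^{1/2}T^{1/2}$ |

Section II formulates the problem. Section III gives the lower bounds, Section IV the algorithms, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

Fix a node whose neighborhood, including itself, has $n$ members. In round $t$, it generates $d_t\in[0,1]$ and chooses an allocation $x_t\in\mathcal K(d_t)$, where
$$\mathcal K(d)=\{x\in\mathbb R_+^n:\textstyle\sum_jx_j\le d\}.$$
Member $j$ has demand $l_{j,t}\ge1/L$ and obtains $m_{j,t}\ge0$ from the other nodes. Write $w_{j,t}=1/l_{j,t}$, and call $a_{j,t}=l_{j,t}-m_{j,t}$ its *deficit*. The shortage of member $j$ and the loss of [1] are
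$$f_{j,t}(z)=1-\min\Big\{\frac{m_{j,t}+z}{l_{j,t}},1\Big\}=w_{j,t}(a_{j,t}-z)^+,\qquad f_t(x)=\frac1n\sum_jf_{j,t}(x_j).$$
Each $f_{j,t}$ is convex, $L$-Lipschitz, and $[0,1]$-valued.

The pair $(d_t,f_t)$ is drawn from a law that may depend on all earlier rounds. The node sees $d_t$ and then chooses $x_t$, possibly at random. With *averaged feedback*, it observes $f_t(x_t)$, as DRS and MA-NSDRS do. With *itemized feedback*, it observes every $f_{j,t}(x_{t,j})$.

Throughout, $T\ge2$ and $0\le P\le T$. Constants may depend on $n$ and $L$, and tildes hide powers of $\log T$.

**Definition 1.** A *dispatch rule* is a map $\pi:[0,1]\to\mathbb R^n_+$ with $\pi(0)=0$ and $\pi(d')-\pi(d)\in\mathcal K(d'-d)$ whenever $d\le d'$. Let $\|\pi\|=\sup_d\|\pi(d)\|_1$. For rules $\pi_1,\dots,\pi_T$ fixed in advance, the path-length and the regret are
$$P_T=\sum_{t=2}^T\|\pi_t-\pi_{t-1}\|,\qquad R_T=\mathbb E\sum_{t=1}^T\big[f_t(x_t)-f_t(\pi_t(d_t))\big].$$

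**Remark 1.** A vector $u_t$ defines the rule $\pi_t(d)=u_t\min\{1,d/\|u_t\|_1\}$, which outputs $u_t$ whenever $u_t$ is feasible. Radial projection is 2-Lipschitz in any norm, so $P_T\le2\sqrt n\sum_t\|u_t-u_{t-1}\|_2$. Our upper bounds therefore also bound the regret of [1] against feasible comparators.

Let $W_1$ denote the Wasserstein distance on $[0,1]$. It equals the $L^1$ distance between distribution functions.

**Assumption 1.** Given the past, $d_t$ has an unknown law $\nu_t$ that is fixed in advance, and $\sum_tW_1(\nu_t,\nu_{t-1})\le P$. Given the past, the law of $(d_t,f_t)$ is within total variation $\rho\in[0,1]$ of the product of its marginals.

Independence between nodes, as assumed in [1], corresponds to $\rho=0$. The next example shows why rules are needed.

**Proposition 1.** *There is an instance with a constant loss function, i.i.d. generation, and a fixed rule $\pi$ such that:*

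1. *Every sequence $u_t\in\mathcal K(d_t)$, even one chosen in hindsight, has expected loss exceeding that of $\pi$ by at least $\frac{T-1}{80}-\frac1{20}\mathbb E\sum_t\|u_t-u_{t-1}\|_2$.*
2. *Every algorithm that chooses a vector before seeing $d_t$, and scales it down proportionally when it is infeasible, has $R_T\ge T/80$.*

*Proof.* See Appendix B.

The second statement covers DRS and MA-NSDRS with their adjustment steps.

## III. Lower Bounds

All hard instances use a star with a hub and four leaves, so $n=5$. The hub is the learner. Leaf 3 has demand 2, and every other node has demand 1.

Leaf 4 generates 2 units, keeps one, and sends one to the hub. Hence the hub and leaf 4 are always satisfied. Leaves 1, 2, and 3 keep what they generate, so their generation determines their deficits $a_1,a_2,a_3$. In every round, each leaf's action minimizes its own loss given the others' actions.

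Define
$$\Psi(T,P,\rho)=T^{3/5}+(P+\rho)^{1/3}T^{2/3}+\rho^{1/2}P^{1/4}T^{3/4}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $T$, $P$, $\rho$. For every algorithm with averaged feedback, there are an instance on this star satisfying Assumption 1 and rules with $P_T\le P$ such that*
$$R_T\ge c\,\Psi(T,P,\rho).$$
*For every algorithm with itemized feedback, the same holds with $R_T\ge c\sqrt{T(1+P)}$. In both cases, the hub's generation is i.i.d., and its law and all demands may be disclosed to the algorithm.*

*Proof.* See Appendix C.

**Remark 2.** For $P\ge1$, the last term of $\Psi$ dominates, up to constants, exactly when $\rho\ge(P/T)^{1/6}$. Thus a correlation that vanishes with $T$ can already change the rate.

**Remark 3.** Theorem 1 concerns guarantees that one node can give whatever its neighbors do. It does not cover protocols in which the neighbors deliberately signal their private data.

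## IV. Proposed Solution

Let $J=\lceil\log_2T\rceil$. We use the dyadic subintervals of $[0,1]$ of lengths $1,\frac12,\dots,2^{-J}$. For $a\in[0,1]$, let $\bar a$ be $a$ rounded down to a multiple of $2^{-J}$. Let $\mathcal D(a)$ be the partition of $[0,\bar a]$ into at most $J+1$ dyadic intervals given by the binary expansion of $\bar a$.

### A. Averaged Feedback

If generation has law $\nu$ and is independent of the loss, a rule matters only through its *shortage curves*
$$H_j^{\pi,\nu}(a)=\mathbb E_{d\sim\nu}(a-\pi_j(d))^+ .$$
These curves are much cheaper to track than the rule itself. Correlation additionally requires a table of the rule's values, but the table can be coarse when $\rho$ is small. Set
$$\epsilon=\max\Big\{T^{-2/5},\Big(\frac{P+\rho}T\Big)^{1/3},\Big(\frac{\rho^2P}T\Big)^{1/4}\Big\},\qquad M=\max\{1,\lceil\rho/\epsilon\rceil\},\qquad N=\lceil\epsilon^{-2}\rceil .$$
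We assume $\epsilon\le1$, since otherwise the trivial bound $R_T\le T$ suffices.

A *sketch* is a word that encodes curves $\hat H_{t,j}$ and table entries $\hat p_{t,j}(k)$, $1\le k\le M$, for all $t$ and $j$. Lemma 4 in Appendix D gives the encoding and a length bound $\Lambda$. Each sketch of length at most $\Lambda$ is an expert. Fix a finite $\epsilon/2$-net of the dispatch rules, which exists by the Arzelà–Ascoli theorem.

**Algorithm 1.** Start with uniform weights $\omega^e$ on the experts. In round $t$:

1. Let $\hat\nu_t$ be the empirical law of the last $\min\{t-1,N\}$ generation values, with $\hat\nu_1$ arbitrary.
2. Expert $e$ considers the net rules with $|\pi_j(k/M)-\hat p_{t,j}(k)|\le2/M$ for all $j,k$. Among them, it picks one minimizing $\max_j\sup_{a\in[0,1]}|H_j^{\pi,\hat\nu_t}(a)-\hat H_{t,j}(a)|$. It proposes $y^e=\pi(d_t)$, or $y^e=0$ if no rule qualifies.
3. Append a coordinate for unused energy, so that all proposals sum to $d_t$. Let $\mu=\sum_e\omega^ey^e$.
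4. Write $y^e-\mu=\sum_{r=1}^nv^{e,r}$ greedily. Each $v^{e,r}=s(\mathbf e_j-\mathbf e_k)$ is a transfer between a positive coordinate $j$ and a negative coordinate $k$ of the remainder, with $s$ the smaller of their magnitudes. Pad with zero transfers.
5. Draw $e\sim\omega$, a uniform $r\in\{1,\dots,n\}$, and a uniform $U\in[0,1]$. Play $x_t=\mu+Uv^{e,r}$.
6. Form the estimates $c^e$ of Lemma 2 for $F=f_t$. The bins are $\{\mu\}$ and the segments of length $1/T$ in $s$ on the rays $\{\mu+s(\mathbf e_j-\mathbf e_k):0<s\le1\}$. Multiply each $\omega^e$ by $\exp(-\epsilon c^e)$ and normalize.

#### 1) Performance Guarantees

**Theorem 2.** *Let Assumption 1 hold, with $P$ and $\rho$ known. The demands and the neighbors' actions may be arbitrary. Algorithm 1 is always feasible and satisfies*
$$R_T\le\tilde{\mathcal O}(\Psi(T,P,\rho))$$
*for all rules with $P_T\le P$. When run with $\rho=1$, it satisfies $R_T\le\tilde{\mathcal O}(T^{2/3}+P^{1/4}T^{3/4})$ without Assumption 1.*

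*Proof.* See Appendix D.

### B. Itemized Feedback

Suppose now that $w_{j,t}=w_j$ is constant and unknown. If $w$ were known, a shortage report would reveal gradients. We therefore run one gradient learner for each guess of $w$, and combine the learners at a cost logarithmic in their number.

A *rule learner* with step size $\alpha$ keeps a vector $z_I\in\mathcal K(|I|)$ for each dyadic interval $I$. It outputs $\sum_{I\in\mathcal D(d_t)}z_I\in\mathcal K(d_t)$. On receiving a vector $g$, it replaces each $z_I$ with $I\in\mathcal D(d_t)$ by the Euclidean projection of $z_I-\alpha g$ onto $\mathcal K(|I|)$.

Set $\Gamma=1+(J+1)L^2$, $\beta=\alpha\Gamma$, and $\eta=1/(\Gamma\sqrt T)$.

**Algorithm 2.** Keep one rule learner for each $\theta\in\{L/T,2L/T,\dots,L\}^n$, with initially uniform weights $\omega^\theta$. In round $t$:

1. Collect the outputs $z^\theta$. Let $\mu=\sum_\theta\omega^\theta z^\theta$ and $v^\theta(U)=\mu+U(z^\theta-\mu)$.
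2. Play $x=v^\theta(U)$ with $\theta\sim\omega$ and $U$ uniform on $[0,1]$. Let $G_j$ be the distribution function of $x_j$ under this draw. Observe $Y_j=f_{j,t}(x_j)$.
3. For each $\theta$, writing $v=v^\theta(U)$ inside the integrals, compute
$$g_j^\theta=-\theta_j\int_0^1\frac{U\,\mathbf 1\{x_j\le v_j\}\,\mathbf 1\{Y_j>\theta_j(v_j-x_j)\}}{G_j(v_j)+\alpha}\,dU,\qquad b^\theta=\frac1n\sum_j\int_0^1\frac{dU}{G_j(v_j)+\alpha}.$$
Send $g^\theta$ to learner $\theta$.
4. Apply Lemma 2 to each coordinate $x_j$ with $F=f_{j,t}$. The bins are $\{\mu_j\}$ and $\mu_j\pm(\frac{k-1}T,\frac kT]$ for $1\le k\le T$. Let $c^\theta$ be the average of these $n$ estimates.
5. Multiply each $\omega^\theta$ by $\exp(-\eta(c^\theta-\beta b^\theta))$ and normalize.

#### 1) Performance Guarantees

**Theorem 3.** *Let the demands be constant and unknown. The generation and the neighbors' actions may be arbitrary. For $\alpha\ge T^{-1/2}$, Algorithm 2 is always feasible and satisfies*
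$$R_T\le\mathcal O\Big(\Big(\frac{1+P_T}\alpha+\alpha T\Big)\log^2T\Big)$$
*for all rules. In particular, $\alpha=\sqrt{(1+P)/T}$ gives $R_T\le\tilde{\mathcal O}(\sqrt{T(1+P)})$ when $P_T\le P$.*

*Proof.* See Appendix E.

**Remark 4.** The choice $\alpha=T^{-1/2}$ needs no knowledge of $P_T$. It gives $\tilde{\mathcal O}(\min\{(1+P_T)\sqrt T,T\})$, which is never worse than the bound $\tilde{\mathcal O}((1+P_T)^{1/2}T^{3/4})$ reported for MA-NSDRS.

**Remark 5.** Algorithm 2 runs $T^n$ learners, which is polynomial for bounded degree. Algorithm 1 has superpolynomially many experts and only establishes the minimax rate.

## V. Conclusion

Against dispatch rules and with averaged feedback, the exponents of [1] are optimal under any fixed correlation. Under independence, they improve to $1/3$ and $2/3$ for $P\ge1$. With constant demands, keeping the neighbors' reports separate gives the full-information rate, even if the demands are private. We have not determined the rate against rules for itemized feedback with fluctuating private demands, the best dependence on the degree, or whether $\Psi$ is attainable efficiently.

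## Appendix

### A. Auxiliary Results

**Lemma 1** (exponential weights, e.g. [14]). *Start from uniform weights on a finite set $E$, and update them with rate $\eta$ and losses $c_t^e\ge-1/\eta$. For every $e^*\in E$,*
$$\sum_t\Big(\sum_e\omega_t^ec_t^e-c_t^{e^*}\Big)\le\frac{\ln|E|}\eta+\eta\sum_t\sum_e\omega_t^e(c_t^e)^2 .$$

**Lemma 2.** *Let $x\sim\bar\kappa=\sum_e\omega^e\kappa^e$, where $\kappa^e$ is the law of $x$ given expert $e$ and all weights are positive. Partition the support into finitely many bins, and let $C(x)$ be the bin of $x$. Let $F$ be $[0,1]$-valued and vary by at most $L/T$ on each bin. Define $c^e=F(x)\kappa^e(C(x))/\bar\kappa(C(x))$. Then*
$$\sum_e\omega^ec^e=F(x),\qquad\mathbb Ec^e\le\mathbb E_{\kappa^e}F+\frac LT,\qquad\mathbb E\sum_e\omega^e(c^e)^2\le\sum_C\max_e\kappa^e(C).$$
*Moreover, if $s\in[0,1]$ and $U$ is uniform on $[0,1]$, then $\Pr\{Us\in(\frac{k-1}T,\frac kT]\}\le1/k$.*

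*Proof.* The first identity is immediate. The second claim follows from $\mathbb Ec^e=\sum_C\kappa^e(C)\,\mathbb E[F(x)\mid x\in C]$. The second moment is at most $\sum_C\sum_e\omega^e\kappa^e(C)^2/\bar\kappa(C)$, which gives the third. The last probability is largest at $s=k/T$. ∎

**Lemma 3.** *For all sequences $d_t$, $g_t$ and all rules, the outputs $z_t$ of a rule learner satisfy*
$$\sum_t\langle g_t,z_t-\pi_t(\bar d_t)\rangle\le(J+1)\Big(\frac{1+3P_T}\alpha+\alpha\sum_t\|g_t\|_2^2\Big).$$

*Proof.* Let $\pi_t(I)\in\mathcal K(|I|)$ be the increment of $\pi_t$ over $I$. Then $\pi_t(\bar d_t)=\sum_{I\in\mathcal D(d_t)}\pi_t(I)$, and the sequence $\pi_t(I)$ has path-length at most $2P_T$.

On a set of diameter $D$, projected gradient descent has regret at most $\frac{D^2+2DV}{2\alpha}+\frac\alpha2\sum\|g_t\|_2^2$ against a path of length $V$, by the telescoping argument of [2]. Apply this to each $z_I$ over the rounds that use it, with $D\le\sqrt2|I|$. The first term is at most $|I|(1+3P_T)/\alpha$. Finally, $\sum_I|I|=J+1$, and each round uses at most $J+1$ intervals. ∎

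### B. Proof of Proposition 1

Use the star with $a_1=a_3=\frac12$ and $a_2=0$, so that $5f(x)=(\frac12-x_1)^++\frac12(\frac12-x_3)^+$. Let $d_t$ be uniform on $\{\frac12,1\}$. The rule $\pi$ serves leaf 1 until it is satisfied and then serves leaf 3.

Let $\xi_t=5[f(u_t)-f(\pi(d_t))]$ for a feasible $u_t$. Then $\xi_t\ge\frac12(\frac12-u_{t,3})^+$ if $d_t=1$, and $\xi_t\ge\frac12u_{t,3}$ if $d_t=\frac12$. Whenever $d_t\ne d_{t-1}$, this gives
$$\xi_t+\xi_{t-1}\ge\tfrac14-\tfrac12\|u_t-u_{t-1}\|_2 .$$
There are $(T-1)/2$ such rounds in expectation. Summing over them proves the first statement.

For the second, suppose the algorithm would play $y$ if $d_t=1$. It would then play at least $y/2$, coordinatewise, if $d_t=\frac12$. Hence $\mathbb E\xi_t\ge\frac12[\frac12(\frac12-y_3)^++\frac14y_3]\ge\frac1{16}$. ∎

### C. Proof of Theorem 1

**Part 1: Common construction.** The hub's generation is uniform on $K$ values $d^{(1)},\dots,d^{(K)}\le\frac18$. Write $a_3=2Z$, and fix a smooth probability density $\varphi$ supported in $[\frac12,\frac34]$. Each round is independently in one of two states.

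- *Flat*, with probability $1-\lambda\ge\frac12$. Here $a_1=a_2=\frac18$, and $Z$ is uniform on $[\frac18,1]$.
- *Active*, with probability $\lambda$. Here $a_1,a_2\in[0,\frac18]$ are as specified below, and $Z$ is drawn independently from $\varphi$.

Put $A(x)=(a_1-x_1)^++(a_2-x_2)^+\in[0,\frac14]$. Then $5f(x)=Z+A(x)-x_3/2$, so the feedback is equivalent to $Z+A(x)$.

The flat state contributes density at least $\frac12$ on $[\frac12,1]$, and every active observation lies in this interval. Consider two instances that differ only in the active law of $(a_1,a_2)$. Since $\mathrm{KL}\le\chi^2$, their one-round divergence at a given $(d,x)$ satisfies
$$\mathrm{KL}\le\lambda^2\sup_y\big|\mathbb E\varphi(y-A(x))-\mathbb E'\varphi(y-A(x))\big|^2,\tag{1}$$
where the expectations are over the two active laws.

Our comparators give all energy to leaves 1 and 2, which is optimal in the flat state. The conditional regret of a round is therefore at least
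$$\tfrac\lambda5\,\mathbb E\big[A(x)-x_3/2-A(\pi(d))\mid\text{active}\big].\tag{2}$$

Split time into blocks of length $\tau$, the last possibly shorter. Draw independent uniform signs $s_{b,k}$ for each block $b$ and level $k$. Suppose the following two conditions hold.

- (i) In block $b$ at generation $d^{(k)}$, the conditional regret is nonnegative. It is at least $\Delta$ if $s_{b,k}(x_1-d^{(k)}/2)\le0$, which we call an *error*.
- (ii) Flipping $s_{b,k}$ affects only block $b$. For every $(d,x)$, the resulting one-round divergences sum over $k$ to at most $\chi$, where $\tau\chi\le K/2$.

Then some choice of signs gives $R_T\ge\Delta T/4$. To see this, fix a round $t$ in block $b$. Its generation is independent of the history. At level $k$, every action is an error for at least one value of $s_{b,k}$. The two error probabilities thus sum to at least $1-\mathrm{TV}_k$, where $\mathrm{TV}_k$ is the distance between the two laws of the history. By Pinsker's inequality, the chain rule, and Jensen's inequality, the average of $\mathrm{TV}_k$ over $k$ and the signs is at most $\sqrt{\tau\chi/(2K)}\le\frac12$. So each round is an error with average probability at least $\frac14$.

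**Part 2: The terms involving $P$ or $\rho$.** Let $d^{(k)}=\frac1{16}(1+\frac kK)$ and $0<\delta\le\frac1{64K}$. In an active round of block $b$ with generation $d^{(k)}$, set
$$a_1=d^{(k)}/2+s_{b,k}\delta,\qquad a_2=d^{(k)}/2-s_{b,k}\delta .$$
Assumption 1 holds with dependence at most $\lambda$, because the flat state is independent of the generation. The dependence is zero if $K=1$.

Let $q_b$ vanish on $[0,\frac1{16}]$, equal $s_{b,k}\delta$ at $d^{(k)}$, be linear in between, and be constant after $\frac18$. Its slope is at most $\frac12$ in absolute value. Hence giving $d/2+q_b(d)$ to leaf 1 and $d/2-q_b(d)$ to leaf 2 is a dispatch rule. These rules have $P_T\le4\delta T/\tau$, and $P_T=0$ if $\tau\ge T$.

In the active state, $A(\pi(d))=0$ and $A(x)\ge d-x_1-x_2\ge x_3$. So (2) is at least $\lambda A(x)/10$. An error forces $A(x)\ge\delta$, which gives (i) with $\Delta=\lambda\delta/10$.

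Flipping $s_{b,k}$ matters only at generation $d^{(k)}$, where it changes $A(x)$ by at most $2\delta$. By (1), we can take $\chi=4\lambda^2\delta^2\|\varphi'\|_\infty^2$. Let $c_0=\min\{\frac1{64},\frac1{3\|\varphi'\|_\infty}\}$. We have shown that
$$\tau\lambda^2\delta^2\le c_0^2K\quad\Longrightarrow\quad R_T\ge\lambda\delta T/40\ \text{ for some signs.}$$
Each choice below satisfies this condition and has $P_T\le P$.

- For $P>0$, take $K=1$, $\lambda=\frac12$, $\tau=\lceil(T/P)^{2/3}\rceil$, and $\delta=c_0/\sqrt\tau$. The regret is $\Omega(P^{1/3}T^{2/3})$.
- For $\rho^2T\ge1$, take $K=\lceil(\rho^2T)^{1/3}\rceil$, $\lambda=\rho/2$, $\tau=T$, and $\delta=c_0/K$. The regret is $\Omega(\rho^{1/3}T^{2/3})$.
- For $0<P\le\rho^2T$, take $K=\lceil(\rho^2T/P)^{1/4}\rceil$, $\lambda=\rho/2$, $\tau=\lceil K^3/\rho^2\rceil$, and $\delta=c_0/K$. The regret is $\Omega(\rho^{1/2}P^{1/4}T^{3/4})$.

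If $\rho^2T<1$, then $\rho^{1/3}T^{2/3}\le T^{3/5}$. If $P>\rho^2T$, then $\rho^{1/2}P^{1/4}T^{3/4}\le P^{1/3}T^{2/3}$. So only the term $T^{3/5}$ remains.

**Part 3: The term $T^{3/5}$.** Take $\lambda=\frac12$ and a single block, so $\tau=T$. Split $[\frac1{64},\frac1{32}]$ into $K$ cells $I_k$ of length $h=\frac1{64K}$, and let $d^{(k)}/2$ be their midpoints. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $|\psi''|\le4$ and $\psi'(0)<0$. Put
$$\psi_k(z)=h^2\psi\big((z-d^{(k)}/2)/h\big),\qquad Q=\sum_ks_k\psi_k .$$
In the active state, $a_2$ is uniform on $[0,\frac18]$ and $a_1$ has density $8+Q''$ there. They are independent of each other and of the hub's generation, so $\rho=0$. On $[0,\frac18]$,
$$\mathbb E(a_1-z)^+=4(\tfrac18-z)^2+Q(z),\qquad\mathbb E(a_2-z)^+=4(\tfrac18-z)^2 .$$
The second function has slope at most $-\frac12$ on $[0,\frac1{16}]$. Giving leaf 2 all the energy not given to leaf 1 therefore does not increase $\mathbb EA(x)-x_3/2$. This quantity is thus at least
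$$\Phi(x_1)=8(\tfrac18-\tfrac d2)^2+8(x_1-\tfrac d2)^2+Q(x_1),$$
with equality when $x_2=d-x_1$.

The minimizer $z(d)$ of $\Phi$ solves $d=2z+Q'(z)/8$. It has $z(0)=0$ and slope in $[\frac25,\frac23]$. Giving $z(d)$ to leaf 1 and the rest to leaf 2 is therefore a dispatch rule, and we compare with it.

We have $12\le\Phi''\le20$ and $\Phi'(d^{(k)}/2)=s_kh\psi'(0)$. By convexity, an error implies
$$\Phi(x_1)-\min\Phi\ge\Phi(d^{(k)}/2)-\min\Phi\ge h^2\psi'(0)^2/40 .$$
Thus (i) holds with $\Delta=\Omega(K^{-2})$.

Flipping $s_k$ changes the expectation in (1) by $\pm2\int\psi_k''(a)\gamma(a)\,da$, where
$$\gamma(a)=\mathbb E_{a_2}\varphi\big(y-(a-x_1)^+-(a_2-x_2)^+\big).$$
The derivative of $\gamma$ has a bounded jump at $x_1$, and $\gamma''$ is bounded elsewhere. Integrating by parts twice bounds the change by $\mathcal O\big(h^2(\mathbf 1\{x_1\in I_k\}+h)\big)$. Squaring and summing over $k$ gives $\chi=\mathcal O(K^{-4})$. Condition (ii) therefore holds for $K=\lceil CT^{1/5}\rceil$ with a large constant $C$, and $R_T=\Omega(T^{3/5})$.

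The largest of the four lower bounds is $\Omega(\Psi)$. In the instances with $\rho=0$, averaging lets us fix the leaves' generation to a deterministic sequence. All nodes are then mutually independent, as in [1].

**Part 4: Itemized feedback.** This is the argument of [3] in our model. Let $d_t=\frac18$ and $a_3=0$. In each round, draw $a_1,a_2$ independently and uniformly from $\{0,\frac18\}$. Every algorithm has $\mathbb E[5f_t(x_t)]\ge\frac1{16}$.

Use $\lfloor1+P/2\rfloor$ nearly equal blocks. In each block, the comparator gives everything to the leaf that lacks energy more often. Then $P_T\le P$. By Khintchine's inequality, the comparator gains $\Omega(\sqrt\tau)$ in expectation in a block of length $\tau$. Some realization of the deficits therefore gives $R_T=\Omega(\sqrt{T(1+P)})$. ∎

### D. Proof of Theorem 2

Write $H_{t,j}=H_j^{\pi_t,\nu_t}$ for the comparator's curves. Supremum norms of curves are taken over $[0,1]$.

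**Lemma 4.** *There are an alphabet of size $T^{\mathcal O(1)}$, a fixed decoding, and a length $\Lambda=\tilde{\mathcal O}(\epsilon^2T)$ with the following property. If Assumption 1 holds and $P_T\le P$, some word of length at most $\Lambda$ satisfies, for all $t,j,k$,*
$$\|\hat H_{t,j}-H_{t,j}\|_\infty\le4\epsilon,\qquad|\hat p_{t,j}(k)-\pi_{t,j}(k/M)|\le1/M .$$
*The second inequality alone does not require Assumption 1.*

*Proof.* We track a sequence $X_t\in[-1,1]$ with precision $\xi$ as follows. Store a value, initially 0. Whenever it differs from $X_t$ by more than $\xi$, reset it to the multiple of $\xi$ nearest to $X_t$. If the sequence has total variation $V$, there are at most $2V/\xi$ resets, plus one if $X_1\ne0$. Each reset is one symbol, giving the time, the name of the sequence, and the new value.

*Tables.* Track each $\pi_{t,j}(k/M)$ with precision $1/M$. This takes at most $nM+2PM^2$ symbols.

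*Initial curves.* The derivative $H_{t,j}'$ is the distribution function of $\pi_{t,j}(d)$ under $\nu_t$. Let $r=\lceil\epsilon^{-1/2}\rceil$. Place knots at the multiples of $1/r$ and at the corresponding quantiles of $H'_{1,j}$. On each open cell, the length times the increase of $H_{1,j}'$ is at most $\epsilon$.

Replace each knot by its nearest multiples of $1/T$ on both sides. Each new cell has length at most $1/T\le\epsilon$ or lies inside an old cell, so this property persists. Round the values at the knots to multiples of $1/T$ and interpolate linearly. The resulting $\hat H_{1,j}$ has error at most $2\epsilon$. It takes $\mathcal O(r)$ symbols, one per knot. Words without a valid list of knots decode to $\hat H_{1,j}=0$.

*Later curves.* Couple $\nu_t$ and $\nu_{t-1}$ optimally. Rules are 1-Lipschitz in $\ell_1$, so
$$\sum_j\int_0^1|H_{t,j}'-H_{t-1,j}'|\le\|\pi_t-\pi_{t-1}\|+W_1(\nu_t,\nu_{t-1}).$$
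The right side sums to at most $2P$.

For each $j$ and each dyadic $I$, track $\int_I(H_{t,j}'-H_{1,j}')$ with precision $\epsilon/(J+1)$. These sequences start at zero, and their total variations sum to at most $2P(J+1)$. They therefore take at most $4P(J+1)^2/\epsilon$ symbols.

Decode $\hat H_{t,j}(a)$ as $\hat H_{1,j}(a)$ plus the stored values for $I\in\mathcal D(a)$. The function $H_{t,j}-H_{1,j}$ is 1-Lipschitz and vanishes at 0. Hence the error is at most $2\epsilon+\epsilon+2^{-J}\le4\epsilon$.

The total length is
$$\tilde{\mathcal O}\big(\epsilon^{-1/2}+(P+\rho)/\epsilon+P\rho^2/\epsilon^2\big),$$
which is $\tilde{\mathcal O}(\epsilon^2T)$ by the choice of $\epsilon$. ∎

**Part 1: Regret against an expert.** Condition on the past, $d_t$, and $f=f_t$. The coordinate for unused energy has zero loss.

Each greedy transfer clears at least one of the $n+1$ coordinates, and the last clears two. So $n$ transfers suffice, and no pair of coordinates is used twice. Every coordinate of $x_t$ lies between those of $\mu$ and $y^e$, and the sum is preserved. Hence $x_t$ is feasible.

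Since $\mathbb Ex_t=\mu$, Jensen's inequality gives $f(\mu)\le\mathbb Ef(x_t)$. Let $S^e$ be the expected loss given that expert $e$ is drawn. Then
$$S^e-f(\mu)\le\frac1{2n}\sum_r\big[f(\mu+v^{e,r})-f(\mu)\big]\le\frac1{2n}\big[f(y^e)-f(\mu)\big].$$
The first step is convexity in $U$. For the second, all transfers move a given coordinate in the same direction, and a convex function that vanishes at 0 is superadditive on arguments of one sign. Consequently,
$$\mathbb Ef(x_t)-f(y^e)\le2n\big(\mathbb Ef(x_t)-S^e\big).$$

There are $n(n+1)$ rays, and an expert uses each with probability at most $1/n$. The second moment in Lemma 2 is thus at most $1+(n+1)(1+\ln T)$. Lemmas 1, 2, and 4 give, for every expert $e$,
$$\mathbb E\sum_t\big[f_t(x_t)-f_t(y_t^e)\big]\le2n\Big(\frac{\ln|E|}\epsilon+\mathcal O(\epsilon T\log T)+L\Big)=\tilde{\mathcal O}(\epsilon T).\tag{3}$$

**Part 2: A good expert.** Take the word from Lemma 4, and let $\tilde\pi_t$ be the rule it picks. This rule is determined by the past.

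The net contains a rule within $\epsilon/2\le1/M$ of $\pi_t$, and that rule passes the table test. So $\tilde\pi_t$ exists, and each of its coordinates is within $3/M$ of that of $\pi_t$ at the grid points. By monotonicity and the Lipschitz property, it is within $4/M$ everywhere. Hence, for every loss $f$ and every $d$,
$$|f(\tilde\pi_t(d))-f(\pi_t(d))|\le4L/M .\tag{4}$$

Let $\zeta_t=W_1(\hat\nu_t,\nu_t)$. Replacing $\nu_t$ by $\hat\nu_t$ changes any shortage curve by at most $\zeta_t$. Comparing $\tilde\pi_t$ with the same net rule in step 2 gives
$$\|H_j^{\tilde\pi_t,\nu_t}-H_{t,j}\|_\infty\le9\epsilon+2\zeta_t .$$
The bound extends to all real $a$, because the difference of the curves is zero for $a\le0$ and constant for $a\ge1$.

Under the product of the marginals of $(d_t,f_t)$, the expected excess loss of $\tilde\pi_t$ over $\pi_t$ is therefore at most $L(9\epsilon+2\zeta_t)$. By (4), passing to the true joint law adds at most $2\rho\cdot4L/M\le8L\epsilon$.

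The $d_t$ are independent across rounds. Bounding the variance of the empirical distribution function pointwise gives, for $t\ge2$,
$$\mathbb E\zeta_t\le\frac1{2\sqrt{\min\{t-1,N\}}}+\sum_{s=\max\{2,\,t-N+1\}}^tW_1(\nu_s,\nu_{s-1}).$$
Thus $\sum_t\mathbb E\zeta_t=\mathcal O(\sqrt T+\epsilon T+NP)=\mathcal O(\epsilon T)$. Adding (3) yields $R_T=\tilde{\mathcal O}(\epsilon T)=\tilde{\mathcal O}(\Psi)$.

If $\rho=1$, then $1/M\le\epsilon$, and (3) and (4) suffice. Neither requires Assumption 1. Finally, $\Psi(T,P,1)=\mathcal O(T^{2/3}+P^{1/4}T^{3/4})$ for $P\le T$. ∎

### E. Proof of Theorem 3

The action is a convex combination of feasible points, so it is feasible. Let $u_t=\pi_t(\bar d_t)$. Replacing $\pi_t(d_t)$ by $u_t$ changes the total loss by at most $L$.

Let $\mathbb E_t$ condition on the past, $d_t$, and $f_t$. Define $S_t(y)=\int_0^1f_t(\mu+U(y-\mu))\,dU$. Convexity gives $S_t(y)\le\frac12f_t(\mu)+\frac12f_t(y)$ and $f_t(\mu)\le\mathbb E_tf_t(x_t)$. Hence
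$$R_T\le L+2\,\mathbb E\sum_t\big[f_t(x_t)-S_t(u_t)\big].\tag{5}$$
Fix a guess $\theta$ with $|\theta_j-w_j|\le L/T$ for all $j$.

**Part 1: The learner with the right guess.** Suppose $x_j\le v\le1$, and put $\gamma=-\theta_j\mathbf 1\{Y_j>\theta_j(v-x_j)\}$. For every $v'\in[0,1]$,
$$f_{j,t}(v)-f_{j,t}(v')\le\gamma\,(v-v')+2L/T .\tag{6}$$
Indeed, if $Y_j=0$, then $f_{j,t}(v)=\gamma=0$. If $Y_j>0$, then $f_{j,t}(z)=(Y_j-w_j(z-x_j))^+$. Replacing $w_j$ by $\theta_j$ changes this function by at most $L/T$ on $[0,1]$, and $\gamma$ is a subgradient of the new function at $v$.

Apply (6) with $v=v_j^\theta(U)$ and $v'=\mu_j+U(u_{t,j}-\mu_j)$, so that $v-v'=U(z_j^\theta-u_{t,j})$. Multiply by $\mathbf 1\{x_j\le v\}/(G_j(v)+\alpha)$, whose conditional mean is $1-\alpha/(G_j(v)+\alpha)$. Integrate over $U$ and average over $j$. Since shortages lie in $[0,1]$,
$$\tfrac1n\mathbb E_t\langle g_t^\theta,z_t^\theta-u_t\rangle\ge S_t(z_t^\theta)-S_t(u_t)-\alpha b_t^\theta-2L/T .$$
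Jensen's inequality also gives $\mathbb E_t\|g_t^\theta\|_2^2\le nL^2b_t^\theta$. Lemma 3 and the definition of $\beta$ now yield
$$\mathbb E\sum_t\big[S_t(z_t^\theta)-\beta b_t^\theta-S_t(u_t)\big]\le(J+1)\frac{1+3P_T}\alpha+2L .\tag{7}$$

**Part 2: Combining the learners.** The variable $G_j(x_j)$ stochastically dominates a uniform variable. Therefore
$$\sum_{\theta'}\omega^{\theta'}b^{\theta'}=\frac1n\sum_j\mathbb E_t\frac1{G_j(x_j)+\alpha}\le\ln(1+1/\alpha).$$
Lemma 2, with Jensen's inequality over $j$, gives
$$\sum_{\theta'}\omega^{\theta'}c^{\theta'}=f_t(x_t),\qquad\mathbb E_tc^\theta\le S_t(z^\theta)+\frac LT,\qquad\mathbb E_t\sum_{\theta'}\omega^{\theta'}(c^{\theta'})^2\le3+2\ln T .$$
Also, $0\le\beta b^{\theta'}\le\Gamma\le1/\eta$ for every $\theta'$. Lemma 1 thus applies to the losses $c^{\theta'}-\beta b^{\theta'}$ and gives
$$\mathbb E\sum_t\big[f_t(x_t)-S_t(z_t^\theta)+\beta b_t^\theta\big]\le L+\beta T\ln\Big(1+\frac1\alpha\Big)+\frac{n\ln T}\eta+\eta T(3+2\ln T+\Gamma^2).\tag{8}$$
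Add (7) and (8), so that the terms $\beta b_t^\theta$ cancel, and substitute into (5). Since $\Gamma=\mathcal O(\log T)$ and $\alpha\ge T^{-1/2}$, the theorem follows. ∎

## References

[1] X. Cheng, I. Tsetis, and S. Maghsudi, "Distributed management of fluctuating energy resources in dynamic networked systems," arXiv:2405.19015, 2024.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[3] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[4] A. Flaxman, A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[5] P. Zhao, G. Wang, L. Zhang, and Z.-H. Zhou, "Bandit convex optimization in non-stationary environments," *JMLR*, 2021.

[6] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980, 2025.

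[7] E. Hazan and N. Megiddo, "Online learning with prior knowledge," *COLT*, 2007.

[8] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," *COLT*, 2017.

[9] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov, "A conversion theorem and minimax optimality for continuum contextual bandits," arXiv:2406.05714, 2024.

[10] J. Suk and S. Kpotufe, "Tracking most significant shifts in nonparametric contextual bandits," *NeurIPS*, 2023.

[11] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider, "Contextual bandits with cross-learning," *NeurIPS*, 2019.

[12] T. Lattimore, K. Crammer, and C. Szepesvári, "Optimal resource allocation with semi-bandit feedback," *UAI*, 2014.

[13] G. Montanari, C. Fiegel, C. Pla, A. Saha, and V. Perchet, "Learning to allocate resources with censored feedback," arXiv:2602.06565, 2026.

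[14] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[15] S. Bubeck, R. Eldan, and Y. T. Lee, "Kernel-based methods for bandit convex optimization," *J. ACM*, 2021.

[16] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, 1976.

[17] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, 2005.

[18] T. Kocák, G. Neu, M. Valko, and R. Munos, "Efficient learning by implicit exploration in bandit problems with side observations," *NeurIPS*, 2014.

[19] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," *NeurIPS*, 2020.

[20] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
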